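\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\OPTc}{\mathsf{OPT}_{\mathsf{cut}}}
\newcommand{\SDP}{\mathsf{SDP}}
\newcommand{\SDPc}{\mathsf{SDP}_{\mathsf{cut}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ee}{\mathrm{E}_{\mathrm{edge}}}
\newcommand{\Ep}{\mathrm{E}_{\mathrm{pair}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\title{Exact Additive Errors of Gaussian Rounding and\\ Optimal Recursive Splitting for Modularity Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kawase, Matsui, and Miyauchi (2016) proved that rounding a semidefinite relaxation with random hyperplanes approximates the maximum modularity of a graph within an additive error of $\cos\left(\frac{3-\sqrt5}{4}\pi\right)-\frac{1+\sqrt5}{8}\approx0.42083$. They asked whether another analysis could give a smaller error for the same algorithm.

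We show that none can. More generally, consider any rounding of this relaxation that labels each vertex by a fixed function of finitely many Gaussian projections of its vector. Its worst-case error is exactly $\max_{x\in[0,1]}(x-P(x)+P(0))$, where $P(x)$ is the probability that two vectors with inner product $x$ receive the same label. This covers the recent $0.3790$-additive algorithm of Garc\'ia-Soriano and Miyauchi. Our examples are simple regular graphs whose relaxation has a unique optimal solution and an arbitrarily small integrality gap, and polynomially many repetitions of the rounding do not help on them. For the maximum modularity cut problem, we show that the error of the hyperplane algorithm lies between $0.1137$ and $0.1417$; the previous upper bound was $0.16598$. Finally, we prove that the divisive algorithm that splits communities by exactly optimal cuts has worst-case error exactly $1/4$, and we find its tight guarantee as a function of the optimal value.
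\end{abstract}

\section{Introduction}
Community detection seeks a division of a graph into groups that contain most of its edges. The usual score for such a division is the \textit{modularity} of Newman and Girvan~\cite{NeGi04}. For a graph $G=(V,E)$ with $n$ vertices and $m$ edges, a partition $\C$ of $V$ has modularity
\[
Q(\C)=\sum_{C\in\C}\left(\frac{m_C}{m}-\left(\frac{D_C}{2m}\right)^2\right),
\]
where $m_C$ counts the edges inside $C$ and $D_C$ is the total degree of $C$. Computing the maximum value $\OPT$ is NP-hard~\cite{Br08}, and so is approximating it within any constant factor~\cite{DiLiTh15}. Algorithms are therefore compared by their \textit{additive error}, the supremum over all graphs of $\OPT$ minus the expected modularity of the output.

Dinh, Li, and Thai~\cite{DiLiTh15} obtained error at most $0.4672$ by rounding a semidefinite programming (SDP) relaxation with random hyperplanes. Kawase, Matsui, and Miyauchi~\cite{KMM} introduced the algorithm \textsf{Hyperplane}($k^*$), which picks the number of hyperplanes after solving the relaxation, and bounded its error by
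\[
\delta_0=\cos\left(\frac{3-\sqrt5}{4}\pi\right)-\frac{1+\sqrt5}{8}\approx0.42083.
\]
They also proved the bound $0.16598$ for a hyperplane algorithm for the \textit{maximum modularity cut} problem, in which at most two parts are allowed. Recently, Garc\'ia-Soriano and Miyauchi~\cite{GM26} reached $0.3790$ for the general problem by applying the Frieze--Jerrum rounding~\cite{FrJe97} with seven spokes to the same relaxation.

Both~\cite{KMM} and~\cite{GM26} identify limits of their method of analysis. These limits do not say how the algorithms really behave. The analyses compare the output with the value of the relaxation rather than with $\OPT$, and they allow vector configurations that might never be optimal for a graph. Accordingly, the conclusion of~\cite{KMM} asks whether a different analysis could improve the error of \textsf{Hyperplane}($k^*$).

\subsection{Our Contribution}
We prove unconditional lower bounds for these algorithms, measured against the true optimum.
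\begin{enumerate}
\item The additive error of \textsf{Hyperplane}($k^*$) is exactly $\delta_0$. We give an exact formula for the error of every Gaussian rounding of the same relaxation, including the one in~\cite{GM26}.
\item The additive error of the hyperplane algorithm for the maximum modularity cut lies in $[0.1137,0.1417]$. The additive integrality gap of its relaxation lies in $[0.1114,0.1417]$.
\item The divisive algorithm that uses exactly optimal cuts has additive error exactly $1/4$.
\end{enumerate}

\paragraph{First result.}
A \textit{Gaussian scheme} projects the SDP vectors onto $k$ independent Gaussian vectors and labels each vertex by a fixed function of its $k$ projections. Let $P(x)$ be the probability that two vectors with inner product $x$ get the same label. For each $\rho\in(0,1]$ we construct simple regular graphs with $\OPT$ arbitrarily close to $\rho$ on which every Gaussian scheme has expected modularity at most $P(\rho)-P(0)$ (Theorem~\ref{thm:instance}). The relaxation has only one optimal solution on these graphs, so the loss cannot be blamed on the SDP solver.

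It follows that the error of a scheme is exactly $\max_{x\in[0,1]}(x-P(x)+P(0))$. A similar formula holds for the best of finitely many schemes, and polynomially many repetitions do not reduce it (Theorem~\ref{thm:exact}). The better guarantee that~\cite{KMM} proves for instances of high modularity is also tight throughout its range. The exact errors are the same for weighted, directed, and bipartite modularity.

\paragraph{Second result.}
In contrast, the analysis of the cut algorithm in~\cite{KMM} is not tight. It bounds the losses on the edges and on the null model separately. We couple them through an inequality for three unit vectors, which gives $0.1417$. For the lower bound we start from an eleven-vertex graph that random hyperplanes tend to split unevenly. Both of our lower bounds exceed $0.1053$, while hyperplane rounding loses less than $0.1053$ on any single edge.

\paragraph{Third result.}
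A main use of the maximum modularity cut is as the splitting step of divisive heuristics~\cite{Ne06,AgKe08,CaHaLi11}. We determine what this approach achieves when the step has no error at all, as in the algorithm of Cafieri, Hansen, and Liberti~\cite{CaHaLi11}. The output always has modularity at least
\[
\max_{t\in\mathbb{Z}_{>0}}\left(1-2^{-t}-\frac t2(1-\OPT)\right),
\]
and this function of $\OPT$ is tight on all of $(0,1)$ (Theorem~\ref{thm:div}). The largest loss is $1/4$, which occurs for optimal values in $[1/2,3/4]$.

\subsection{Related Work}
\paragraph{Tight examples for SDP rounding.}
Karloff~\cite{Ka99} used Johnson graphs to show that the analysis of Goemans and Williamson~\cite{GoWi95} for \textsc{Max Cut} is tight. Alon, Sudakov, and Zwick~\cite{ASZ01} extended this to the whole approximation curve, and Feige and Schechtman~\cite{FeSc02} gave examples on which even the best hyperplane fails. Tightness of the Frieze--Jerrum ratio for \textsc{Max $K$-Cut} is proved in~\cite{GM26}. We borrow the Johnson graphs from Karloff, and from this line of work the idea of a good solution that rounding does not find. In our setting the negative coefficients cannot be chosen, since the degrees dictate them. Also, Karloff's SDP solution is an average of optimal cuts, whereas ours is the only optimal solution.

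\paragraph{Divisive algorithms.}
Simon and Teng~\cite{SiTe97} analyzed recursive bisection for balanced graph partitioning. For modularity, Reichardt and Bornholdt~\cite{ReBo06} showed by example that recursive splitting can miss the optimum. The best single cut has modularity at least $\OPT/2$~\cite{DaDe13,DiTh11}, which is the case $t=1$ above. Our guarantee applies the averaging idea behind that bound at every level of the recursion. We know of no earlier tight bound for the full recursion.

\subsection{Preliminaries}
A \textit{weighted graph} is a symmetric nonnegative matrix $W$, possibly with nonzero diagonal, whose entries sum to $1$ and whose row sums $\mu_i$ are positive. A simple graph with adjacency matrix $A$ has $W=A/(2m)$. With $q_{ij}=W_{ij}-\mu_i\mu_j$, the modularity $Q(\C)$ is the sum of $q_{ij}$ over the ordered pairs that lie in a common part. We write $\Ee$ and $\Ep$ for expectations over $(i,j)$ drawn with probability $W_{ij}$ and $\mu_i\mu_j$, respectively. The \textit{walk matrix} $(W_{ij}/\mu_i)$ is self-adjoint on $L^2(\mu)$.

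The relaxations used in~\cite{KMM} can be written as
\begin{align*}
\SDP:&\quad \max\Bigl\{\textstyle\sum_{i,j}q_{ij}x_{ij}\ :\ X\succeq0,\ x_{ii}=1,\ x_{ij}\ge0\Bigr\},\\
\SDPc:&\quad \max\Bigl\{\tfrac12\textstyle\sum_{i,j}q_{ij}x_{ij}\ :\ X\succeq0,\ x_{ii}=1\Bigr\}.
\end{align*}
They bound $\OPT$ and the optimal cut value $\OPTc$ from above. We write $x_{ij}=v_i\cdot v_j$ for unit vectors $v_i$, and we treat the relaxations as solved exactly.

Formally, a Gaussian scheme is a measurable map $\phi$ from some $\mathbb{R}^k$ to a finite set. One \textit{run} draws independent standard Gaussian vectors $g_1,\dots,g_k$ and groups the vertices by the value of $\phi(g_1\cdot v_i,\dots,g_k\cdot v_i)$. The distribution of the resulting partition depends only on $X$. Taking the $k$ signs gives hyperplane rounding, whose collision function is $f_k(x)=(1-\arccos(x)/\pi)^k$. Taking the index of the largest projection gives the $k$-spokes rounding.

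Expanding the indicators of the level sets of $\phi$ in Hermite polynomials gives $P(x)=\sum_{j\ge0}c_jx^j$ with $c_j\ge0$ and $\sum_jc_j=1$ (see~\cite[Chapter~11]{OD14}). Hence, on $[0,1]$,
\begin{equation}\label{eq:P}
P\text{ is nondecreasing and convex, and }P(x)\le P(0)+x.
\end{equation}

\subsection{Paper Organization}
Section~\ref{sec:construction} builds the graphs for the first result and Section~\ref{sec:analysis} analyzes them. Sections~\ref{sec:cut} and~\ref{sec:div} prove the second and third results. Section~\ref{sec:related} treats other versions of modularity, and Section~\ref{sec:conclusions} lists open questions.

\section{Construction}\label{sec:construction}
We start from a graph whose SDP vectors are hard to round. We then replace each vertex by many copies, and hide among the copies a partition whose modularity is just below the value of the relaxation. The relaxation will give all copies of a vertex the same vector, so rounding cannot see this partition.

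The first lemma removes weights and loops; it is proved in Appendix~\ref{apx}. A \textit{fiber} of $U\times Z$ is a set $\{u\}\times Z$. A function is \textit{balanced} if it sums to zero on every fiber.

\begin{lemma}\label{lem:blowup}
Let $W$ be a weighted graph on $U$ whose entries are multiples of $1/D$, and let $\eta\in(0,1)$. There is a simple graph on a set $U\times Z$, with $|Z|=O((D|U|/\eta)^2)$, such that
\begin{enumerate}
\item[(i)] for some $d>0$ and all $u,u'\in U$, each vertex in the fiber of $u$ has exactly $dW_{uu'}$ neighbors in the fiber of $u'$;
\item[(ii)] its walk matrix has norm at most $\eta$ on the balanced functions.
\end{enumerate}
\end{lemma}

By (i), a random edge or pair of the new graph projects to a random edge or pair of $W$. Moreover, the new walk matrix acts as the old one on functions that are constant on fibers. Being self-adjoint, it also preserves their orthogonal complement, which consists of the balanced functions.

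The next lemma plants the hidden partition.

\begin{lemma}\label{lem:plant}
Let $W$ be as above, let $\sigma\in(0,1)$ be rational, and let $b\ge2$ be an integer. There is a simple graph $G(W,\sigma,b)$ on a set $U\times Z$ that satisfies (i), satisfies (ii) with $\eta=\sigma$, and has a partition into $b$ parts of modularity $\sigma(1-1/b)$. For fixed $\sigma$ and $b$, its size is polynomial in $D|U|$.
\end{lemma}
\begin{proof}
Define a weighted graph on $U\times[b]$ by
\[
W'_{(u,c),(u',c')}=\frac{W_{uu'}}{b}\left(\sigma\,\mathbf 1[c=c']+\frac{1-\sigma}{b}\right).
\]
Apply Lemma~\ref{lem:blowup} to $W'$ with $\eta=\sigma$. This gives a simple graph on $U\times[b]\times Z'$, and we put $Z=[b]\times Z'$. Summing over $c'$ gives (i).

The balanced functions split into two orthogonal invariant subspaces. The first consists of those that depend only on $(u,c)$. There the walk matrix is $\sigma$ times the walk matrix of $W$, acting on the variable $u$. The second consists of the functions that sum to zero on every set $\{(u,c)\}\times Z'$. The norm is at most $\sigma$ on both, which gives (ii).

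Finally, the partition by the value of $c$ has modularity $\sigma+(1-\sigma)/b-1/b$.
\end{proof}

Now fix integers $0<r<R$, put $\rho=r/R$, and fix a rational $\sigma\in(0,\rho)$ and an integer $b\ge2$. For $N>2R$, let $U$ be the family of $R$-element subsets of $[N]$. For $0\le s<R$, let $J_s$ be the graph on $U$ in which two sets are adjacent when they share exactly $s$ elements. Our instance is
\[
G_N=G(J_r,\sigma,b).
\]
It is simple and regular, and its order $n$ is polynomial in $N$. We write $S_i\in U$ for the set whose fiber contains vertex $i$.

\section{Analysis}\label{sec:analysis}
We first solve $\SDP$ on $G_N$, then evaluate Gaussian schemes on the solution, and finally derive the exact errors. We use the following standard description of the Johnson scheme.

\begin{fact}[see~\cite{De73,Fi16}]\label{fact:johnson}
There is an orthogonal decomposition $\mathbb{R}^U=E_0\oplus\dots\oplus E_R$ such that the walk matrix of each $J_s$ acts on $E_j$ as a scalar $\lambda_j(s)$. The space $E_0$ consists of the constants, and $E_0\oplus E_1$ is spanned by the functions $S\mapsto\mathbf 1[a\in S]$ for $a\in[N]$. The space $E_j$ contains the function $S\mapsto\prod_{l=1}^j(\mathbf 1[2l-1\in S]-\mathbf 1[2l\in S])$.
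\end{fact}

A random neighbor of $S$ in $J_s$ keeps $s$ random elements of $S$ and adds $R-s$ random elements from outside. Evaluating the eigenvalue equation at a set where the last function equals $1$ gives
\begin{equation}\label{eq:eig}
\lambda_1(s)=\frac sR-\frac{R-s}{N-R},\qquad
\lim_{N\to\infty}\lambda_j(s)=\binom sj\Big/\binom Rj\in\left[0,(s/R)^j\right].
\end{equation}

Let $M$ be the walk matrix of $G_N$, and let $\Pi$ be the $n\times n$ matrix with all entries $1/n$. Let $K$ be the matrix of the walk that moves from $i$ to a uniformly random vertex $j$ with $S_i\cap S_j=\emptyset$. All three matrices are symmetric. Put
\[
z=\rho-\frac RN\qquad\text{and}\qquad T=M-\Pi+zK.
\]
The following lemma shows that $T$ is a dual certificate. We identify functions on $U$ with functions that are constant on fibers.

\begin{lemma}\label{lem:dual}
For all large $N$, the matrix $T$ acts as multiplication by $z$ on $E_0\oplus E_1$, and its eigenvalues on the orthogonal complement lie in $(-z,z)$.
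\end{lemma}
\begin{proof}
On $E_0$ the eigenvalue is $1-1+z=z$. On $E_1$, by~\eqref{eq:eig}, it is
\[
\lambda_1(r)+z\lambda_1(0)=\frac{zN}{N-R}-\frac{zR}{N-R}=z.
\]
On $E_j$ with $j\ge2$, the eigenvalue $\lambda_j(r)+z\lambda_j(0)$ tends to a number in $[0,\rho^2]$. On the balanced functions $\Pi$ and $K$ vanish, so $T$ has norm at most $\sigma$ there. Since $z\to\rho>\max\{\rho^2,\sigma\}$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:unique}
For all large $N$, the only optimal solution to $\SDP$ on $G_N$ is $x^*_{ij}=|S_i\cap S_j|/R$, and its value is $z$.
\end{lemma}
\begin{proof}
The matrix $X^*$ is the Gram matrix of the vectors $\mathbf 1_{S_i}/\sqrt R\in\mathbb{R}^N$, so it is feasible. Its value is $\Ee[x^*_{ij}]-\Ep[x^*_{ij}]=\rho-R/N=z$.

Since $(q_{ij})=(M-\Pi)/n$, every feasible $X$ satisfies
\[
\sum_{i,j}q_{ij}x_{ij}=z-\frac1n\langle zI-T,X\rangle-\frac zn\langle K,X\rangle.
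\]
The first inner product is nonnegative because both matrices are positive semidefinite. The second is nonnegative because both matrices have nonnegative entries. Thus $X^*$ is optimal, and both inner products vanish at any optimal $X$.

Vanishing of the first puts the range of $X$ inside $E_0\oplus E_1$. Hence there is a symmetric $N\times N$ matrix $Y$ with
\[
x_{ij}=\sum_{a\in S_i}\sum_{a'\in S_j}Y_{aa'}.
\]
Vanishing of the second says that this sum is zero whenever $S_i\cap S_j=\emptyset$.

A function on more than $R$ points whose sum over every $R$-element subset is zero must vanish identically. We use this three times. First, for fixed $S'\in U$, it shows that $\sum_{a'\in S'}Y_{aa'}=0$ for all $a\notin S'$. Second, for fixed $a$, it then shows that $Y_{aa'}=0$ for all $a'\ne a$. Third, the constraints $x_{ii}=1$ now read $\sum_{a\in S}(Y_{aa}-1/R)=0$ for all $S\in U$, so $Y=I/R$. Therefore $X=X^*$.
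\end{proof}

The next lemma bounds the outcome of a run, uniformly over all schemes.

\begin{lemma}\label{lem:round}
Let $\C$ be the output of one run of a Gaussian scheme on $X^*$. Then $\E[Q(\C)]\le P(\rho)-P(0)$, and for every $\epsilon>0$,
\[
\Pr\bigl[Q(\C)>P(\rho)-P(0)+\epsilon\bigr]\le\exp\left(-\frac{\epsilon^2N}{8R^2}\right).
\]
\end{lemma}
\begin{proof}
Every edge has $x^*_{ij}=\rho$ and every pair has $x^*_{ij}\ge0$. By~\eqref{eq:P},
\[
\E[Q(\C)]=P(\rho)-\Ep[P(x^*_{ij})]\le P(\rho)-P(0).
\]
For the tail bound, use the vectors $\mathbf 1_{S_i}/\sqrt R$. Then $Q(\C)$ is a function of the $N$ independent variables $(g_1(a),\dots,g_k(a))$, $a\in[N]$. Changing the $a$th variable can relabel only vertices $i$ with $a\in S_i$, and these form an $R/N$ fraction of all vertices. A random edge or a random pair meets them with probability at most $2R/N$, so $Q(\C)$ changes by at most $4R/N$.

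McDiarmid's inequality~\cite{Mc89} states that a function of $N$ independent variables with differences bounded by $c$ exceeds its mean by $\epsilon$ with probability at most $\exp(-2\epsilon^2/(Nc^2))$. Taking $c=4R/N$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:instance}
For every $\rho\in(0,1]$ and $\epsilon>0$, there are a constant $c>0$ and simple regular graphs of arbitrarily large order $n$ with the following properties.
\begin{enumerate}
\item[(a)] $\SDP$ has a unique optimal solution.
\item[(b)] Both $\OPT$ and the value of $\SDP$ lie in $[\rho-\epsilon,\rho]$.
\item[(c)] For every Gaussian scheme, a run on this solution has expected modularity at most $P(\rho)-P(0)$. It exceeds this bound by more than $\epsilon$ with probability at most $\exp(-n^c)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose positive rationals $\sigma<r/R<\rho$ and an integer $b$ with $\sigma(1-1/b)\ge\rho-\epsilon$, and take $G_N$ for large $N$. Lemmas~\ref{lem:plant} and~\ref{lem:unique} give (a) and (b). Lemma~\ref{lem:round} gives (c), because $P(r/R)\le P(\rho)$ and $n$ is polynomial in $N$.
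\end{proof}

We can now determine the errors. For a nonempty family $\F$ of Gaussian schemes, represented by their collision functions, define
\[
\delta(\F)=\sup_{x\in[0,1]}\ \inf_{P\in\F}\bigl(x-P(x)+P(0)\bigr).
\]
An \textit{$\F$-algorithm} solves $\SDP$, performs polynomially many runs of schemes from $\F$ with fresh Gaussian vectors, and returns one of the resulting partitions. The scheme for each run may depend on the graph, on the SDP solution, and on the earlier runs.

\begin{theorem}\label{thm:exact}
Every $\F$-algorithm has additive error at least $\delta(\F)$, even on simple regular graphs for which $\SDP$ has a unique optimal solution. If $\F$ is finite, the algorithm that runs each scheme once and returns the best partition has additive error exactly $\delta(\F)$.
\end{theorem}
\begin{proof}
Take the graphs of Theorem~\ref{thm:instance}. By (c) and a union bound, with probability $1-o(1)$ all runs have modularity at most $\sup_{P\in\F}(P(\rho)-P(0))+\epsilon$. Since $Q\le1$ always holds, (b) shows that the error is at least $\inf_{P\in\F}(\rho-P(\rho)+P(0))-2\epsilon$. As $\rho\in(0,1]$ and $\epsilon$ are arbitrary, and $x=0$ contributes zero to $\delta(\F)$, the lower bound follows.

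The upper bound is the convexity argument of~\cite{KMM}, which we repeat for a general scheme. On any graph, let $X$ be optimal for $\SDP$ and put $y=\Ee[x_{ij}]$. By~\eqref{eq:P} and Jensen's inequality, a run satisfies
\[
\E[Q(\C)]\ge P(y)-P(0)-\Ep[x_{ij}]\ge\OPT-\bigl(y-P(y)+P(0)\bigr),
\]
where we used $\OPT\le y-\Ep[x_{ij}]$. It remains to take the best $P\in\F$ for this $y$.
\end{proof}

\begin{corollary}\label{cor:main}
The additive error of \textsf{Hyperplane}($k^*$) is exactly $\delta_0$, and no other rule for choosing the number of independent random hyperplanes does better. The additive error of the $7$-spokes algorithm of~\cite{GM26} is exactly $\max_{x\in[0,1]}(x-P_7(x)+1/7)$, where $P_7$ is its collision function.
\end{corollary}
\begin{proof}
The upper bound $\delta_0$ is~\cite[Theorem~1]{KMM}. For the lower bound, put $\rho_0=\cos\left(\frac{3-\sqrt5}{4}\pi\right)$ and $\tau=\frac{1+\sqrt5}{4}$. As computed in~\cite[Lemma~4]{KMM}, the number $f_k(\rho_0)-f_k(0)=\tau^k-2^{-k}$ equals $\tau/2>0.4$ for $k=2,3$ and is smaller otherwise. (It is below $0.37$ for $k=1,4$, and below $\tau^5<0.35$ for $k\ge5$.) So the family $\F$ of all hyperplane roundings has $\delta(\F)\ge\rho_0-\tau/2=\delta_0$. The second statement is Theorem~\ref{thm:exact} for a single scheme.
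\end{proof}

\begin{remark}
For $\OPT\ge\rho_0$, Theorem~1 of~\cite{KMM} guarantees expected modularity at least $\max_k(f_k(\OPT)-2^{-k})$. This is a continuous function of $\OPT$ on $[\rho_0,1)$, so Theorem~\ref{thm:instance} shows that the entire curve is tight.
\end{remark}

\begin{remark}
The solution $X^*$ satisfies the triangle inequalities $x_{ij}+x_{jl}-x_{il}\le1$, because $|S_i\cap S_j|+|S_j\cap S_l|-|S_i\cap S_l|\le|S_j|$. Adding them to $\SDP$ therefore changes none of these errors.
\end{remark}

\section{Maximum Modularity Cut}\label{sec:cut}
The algorithm \textsf{Modularity Cut}, proposed by Agarwal and Kempe~\cite{AgKe08} and analyzed in~\cite{KMM}, solves $\SDPc$ and rounds with one random hyperplane. Rounding a feasible $X$ gives expected modularity $\frac1\pi\sum_{i,j}q_{ij}\arcsin x_{ij}$, since $\sum_{i,j}q_{ij}=0$. This falls short of the objective value of $X$ by
\begin{equation}\label{eq:loss}
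\Ee[h(x_{ij})]-\Ep[h(x_{ij})],\qquad\text{where }h(x)=\frac x2-\frac{\arcsin x}{\pi}.
\end{equation}

\subsection{Construction}
The following lemma turns a loss against the relaxation into a loss against $\OPTc$.

\begin{lemma}\label{lem:rigid}
Let $W$ be a rational weighted graph on $U$, and let $\lambda>0$ be the largest eigenvalue of its walk matrix on mean-zero functions. Suppose that the corresponding eigenspace is spanned by the coordinates of unit vectors $(w_u)_{u\in U}$, and that no nonzero quadratic form vanishes at all the $w_u$. Let $\sigma\in(0,\lambda)$ be rational. Then $G(W,\sigma,2)$ has $\OPTc\ge\sigma/2$, and the only optimal solution to $\SDPc$ is the Gram matrix obtained by assigning $w_u$ to the whole fiber of $u$.
\end{lemma}
\begin{proof}
The bound on $\OPTc$ comes from Lemma~\ref{lem:plant}. Since $\sigma<\lambda$, the new graph has the same largest eigenvalue and the same eigenspace on mean-zero functions. For unit vectors $v_i$ with mean $\bar v=\sum_i\mu_iv_i$, we therefore have
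\[
\sum_{i,j}q_{ij}\,v_i\cdot v_j=\Ee\bigl[(v_i-\bar v)\cdot(v_j-\bar v)\bigr]\le\lambda(1-\|\bar v\|^2)\le\lambda.
\]
The vectors $w_u$ attain $\lambda$. Conversely, equality forces $\bar v=0$ and puts every coordinate in the eigenspace. So there is a matrix $B$ with $v_i=Bw_u$ on the fiber of $u$. The quadratic form $B^\top B-I$ vanishes at all the $w_u$, and hence $B^\top B=I$.
\end{proof}

Let $\Theta$ consist of two poles joined by three internally disjoint paths of four edges each. To the vertex at position $l\in\{0,\dots,4\}$ of path $p\in\{0,1,2\}$ we assign the vector
\[
w_{l,p}=\left(\cos\frac{\pi l}4,\ \sin\frac{\pi l}4\cos\frac{2\pi p}3,\ \sin\frac{\pi l}4\sin\frac{2\pi p}3\right).
\]

\begin{lemma}\label{lem:theta}
For every rational $\sigma\in(0,1/\sqrt2)$, the graph $G(\Theta,\sigma,2)$ has $\OPTc\ge\sigma/2$ and a unique optimal solution to $\SDPc$. On this graph, \textsf{Modularity Cut} has expected modularity
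\[
\frac14-\frac1{288}-\frac{\arcsin(1/4)}{12\pi}<0.23983.
\]
\end{lemma}
\begin{proof}
The walk matrix of $\Theta$ has the eigenfunctions $\cos(j\pi l/4)$ for $0\le j\le4$, and $c_p\sin(j\pi l/4)$ with $c_0+c_1+c_2=0$ for $1\le j\le3$. In both cases the eigenvalue is $\cos(j\pi/4)$. These account for all $11$ dimensions. Thus $\lambda=1/\sqrt2$, and the coordinates of $w_{l,p}$ span its eigenspace.

The vectors of each path lie in a plane, where they occupy four distinct lines. A quadratic form that vanishes at all the vectors thus vanishes on three distinct planes, and is zero. So Lemma~\ref{lem:rigid} applies.

Every edge has $\arcsin x_{ij}=\pi/4$. In $\Ep[\arcsin x_{ij}]$ the terms that involve a pole cancel, as the poles are antipodal and have equal degree. The other nine vertices of $\Theta$ have $\mu_i=1/12$. The nine ordered pairs within one path contribute $3\cdot\frac\pi2+4\cdot\frac\pi4=\frac{5\pi}2$. The nine pairs from one path to another contribute
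\[
2\arcsin\frac14-2\arcsin\frac34-4\arcsin\frac{\sqrt2}4-\frac\pi6=2\arcsin\frac14-\frac{7\pi}6,
\]
where we used $2\arcsin(\sqrt2/4)=\arccos(3/4)$. There are three sums of the first kind and six of the second. Hence $\Ep[\arcsin x_{ij}]=\frac1{144}\left(\frac\pi2+12\arcsin\frac14\right)$, which gives the stated value.
\end{proof}

\subsection{Analysis}
We now bound~\eqref{eq:loss} from above. The key is to compare both ends of an edge with one common third vertex.

\begin{lemma}\label{lem:three}
Let $a=0.098$. All unit vectors $v,v',w$ satisfy
\[
h(v\cdot v')-\frac{h(v\cdot w)+h(v'\cdot w)}2+a\,\frac{v\cdot w+v'\cdot w}2<0.1417.
\]
\end{lemma}
\begin{proof}
For $y>1/\pi$, differentiation gives
\[
\Lambda(y):=\max_{x\in[0,1]}\left(yx-\frac{\arcsin x}\pi\right)=\frac{s-\arctan s}\pi,\qquad s=\sqrt{\pi^2y^2-1}.
\]
In particular $\Lambda(0.402)<0.0364$, $\Lambda(0.5)<0.1053$, and $\Lambda(0.598)<0.185$. Put $c=1/2-a=0.402$, and define on $[0,\pi]$
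\[
H(\theta)=h(\cos\theta)=\frac\theta\pi-\frac{1-\cos\theta}2,\qquad
\psi(\theta)=a\cos\theta-H(\theta)=\frac12-\frac\theta\pi-c\cos\theta.
\]
Let $\theta$ be the angle between $v$ and $v'$, and let $\varphi\le\varphi'$ be their angles with $w$. Then $|\theta-\varphi'|\le\varphi$, and the quantity to be bounded is
\[
F=H(\theta)+\frac{\psi(\varphi)+\psi(\varphi')}2.
\]

On $[\pi/2,\pi]$ we have $\psi\le\Lambda(c)$. On $[0,\pi/2]$ the function $\psi$ is convex, with $\psi(0)=a$, $\psi(1/4)<0.031$, and $\psi(\pi/2)=0$. Hence $\psi\le a$ everywhere, and $\psi<0.0364$ on $[1/4,\pi]$.

If $\theta>\pi/2$, then $H(\theta)\le0$ and so $F\le a$. If $\theta\le\pi/2$ and $\varphi\ge1/4$, then $F<\Lambda(0.5)+0.0364<0.1417$.

There remains the case $\theta\le\pi/2$ and $\varphi<1/4$. The derivative of $\psi$ at $\xi$ is $c\sin\xi-1/\pi$. Put $\kappa=1/\pi-c\sin\varphi$, so that $\kappa>0.21>c-1/\pi$. The derivative is at most $-\kappa$ on $[0,\varphi]$, which gives
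\[
\psi(\varphi)\le a-\kappa\varphi.
\]
If $\varphi'\ge\theta$, the derivative is at most $\kappa$ on $[\theta,\varphi']$. If $\varphi'<\theta$, it is at least $-\kappa$ on $[\varphi',\theta]\subseteq[\varphi,\pi/2]$. In both cases $\psi(\varphi')\le\psi(\theta)+\kappa\varphi$. Therefore
\[
F\le H(\theta)+\frac{a+\psi(\theta)}2=\frac{H(\theta)+a\cos\theta+a}2\le\frac{\Lambda(0.598)+a}2<0.1415.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:cut}
The additive error of \textsf{Modularity Cut} with respect to $\OPTc$ lies in $[0.1137,0.1417]$. The supremum over all graphs of the value of $\SDPc$ minus $\OPTc$ lies in $[0.1114,0.1417]$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:three} to $v_i,v_j,v_l$, where $(i,j)$ is a random edge and $l$ is drawn independently from $\mu$. Both $(i,l)$ and $(j,l)$ are random pairs, so taking expectations gives
\[
\Ee[h(x_{ij})]-\Ep[h(x_{ij})]+a\,\Ep[x_{ij}]<0.1417.
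\]
Since $\Ep[x_{ij}]=\|\sum_i\mu_iv_i\|^2\ge0$, the loss~\eqref{eq:loss} is below $0.1417$. This proves both upper bounds.

Letting $\sigma\to1/\sqrt2$ in Lemma~\ref{lem:theta} shows that the error is at least $\sqrt2/4-0.23983>0.1137$. For the gap, take the $9$-cycle. Placing it on a regular $9$-gon gives objective value $\frac12\cos\frac{2\pi}9>0.38302$. A proper bipartition cuts at least two edges, so $\OPTc\le\frac79-\frac{4^2+5^2}{81}=\frac{22}{81}<0.27161$.
\end{proof}

\begin{remark}
The upper bound holds for every feasible $X$, and in that generality it is nearly sharp. Take three disjoint edges with end vectors $\sqrt{0.9}\,t_p\pm\sqrt{0.1}\,e_p$. Here $t_0,t_1,t_2$ are coplanar unit vectors at angles $2\pi/3$, and $e_0,e_1,e_2$ are orthonormal and orthogonal to their plane. Then~\eqref{eq:loss} equals $\frac56h(0.8)+\frac23h(0.45)>0.138$.
\end{remark}

\begin{remark}
As $\OPTc\to1/2$, the error bound of~\cite[Theorem~2]{KMM} tends to about $0.0607$. The true error does not tend to zero either. Apply Lemma~\ref{lem:rigid} to the three-vertex walk that stays put with rational probability $\lambda<1$ and otherwise jumps to a uniform vertex, with the vectors $t_0,t_1,t_2$. Almost every hyperplane gives modularity $4\lambda/9$. As $\sigma,\lambda\to1$, we get $\OPTc\to1/2$ and a loss tending to $1/18$.
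\end{remark}

\section{Divisive Algorithm}\label{sec:div}
Splitting a part $S$ into $S_1$ and $S_2$ changes the modularity by the \textit{gain} $-2\sum_{i\in S_1,\,j\in S_2}q_{ij}$, whatever the other parts are. The algorithm \textsf{Divisive} starts from $\{V\}$. While some part has a split of positive gain, it applies a split of maximum gain to that part, with ties broken arbitrarily. Its first step solves the maximum modularity cut problem exactly, so it should be viewed as the ideal form of a divisive heuristic rather than as a polynomial-time algorithm. For $x\in[0,1)$, define
\[
\Phi(x)=\max_{t\in\mathbb{Z}_{>0}}\left(1-2^{-t}-\frac t2(1-x)\right).
\]

\begin{lemma}\label{lem:divlb}
On every weighted graph, the output of \textsf{Divisive} has modularity at least $\Phi(\OPT)$.
\end{lemma}
\begin{proof}
Let $\C_j$ be the partition obtained by truncating the tree of splits at depth $j$. It has at most $2^j$ parts, so a random pair lies in a common part with probability at least $2^{-j}$. Fix an optimal partition $\C^*$, and let $B$ be the set of ordered pairs that are together in $\C_j$ and apart in $\C^*$.

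Color each part of $\C^*$ red or blue by a fair coin, and split every part of $\C_j$ by color. The expected total gain is $-\frac12\sum_{(i,l)\in B}q_{il}$. On each part the algorithm gains at least as much as any split, including the trivial one. Hence
\[
Q(\C_{j+1})-Q(\C_j)\ge\frac12\sum_{(i,l)\in B}(\mu_i\mu_l-W_{il}).
\]
Let $\alpha$ and $\alpha'$ be the probabilities that a random edge and a random pair, respectively, are together in $\C^*$. Then $\OPT=\alpha-\alpha'$, while $\sum_B\mu_i\mu_l\ge2^{-j}-\alpha'$ and $\sum_BW_{il}\le1-\alpha$. So the increase is at least $\frac12\left(2^{-j}-(1-\OPT)\right)$. Sum this over $j=0,\dots,t-1$, and note that $Q(\C_0)=0$ and that later splits only increase $Q$.
\end{proof}

To match this bound, we give the algorithm at every level a split that is slightly better than any split along a hidden partition.

\begin{lemma}\label{lem:divex}
Let $\beta\in(0,1)$ and $p\in(0,\beta/2)$ be rational, let $b\ge2$, and let $t$ be the integer with $2^{-t}\le\beta<2^{1-t}$. There is a simple regular graph with
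\[
(1-\beta)(1-1/b)\le\OPT\le1-2p
\]
on which every execution of \textsf{Divisive} ends with modularity $1-2^{-t}-tp$.
\end{lemma}
\begin{proof}
Note that $tp<t2^{-t}\le1/2$. Put $\gamma=\min\{\beta,1-tp\}$. Then $\gamma\ge2^{-t}$, and $\gamma=\beta$ if $t\ge2$.

Consider the following symmetric walk on pairs $(y,c)\in\{-1,1\}^t\times[b]$. A step flips at most one bit of $y$, each bit with probability $p$. It also redraws $c$ uniformly with probability $\beta$. The two moves are coupled, in the same way at every state, so that redrawing without flipping has probability $\gamma$. Apply Lemma~\ref{lem:blowup} to the corresponding weighted graph with $\eta=\min\{1-\beta,\,1/2-tp\}$. The result is a simple regular graph, and its partition by $c$ has modularity $(1-\beta)(1-1/b)$.

Let $S$ be a vertex set obtained by fixing $j$ bits of $y$, and put $s=\mu(S)=2^{-j}$. Let $M_S$ be the principal submatrix of the walk matrix on $S$. Its row sums are $1-jp$, and we put $L=(1-jp)I-M_S$. The split of $S$ given by $f:S\to\{-1,1\}$ has gain
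\begin{equation}\label{eq:gain}
\frac s2\bigl(s\operatorname{Var}(f)-\langle f,Lf\rangle\bigr),
\end{equation}
where the variance and the inner product refer to the uniform distribution on $S$. The functions on $S$ split into three orthogonal $L$-invariant subspaces.
\begin{itemize}
\item Functions of $y$ alone. A product of $l$ free bits has eigenvalue $2pl$.
\item Functions of $(y,c)$ with mean zero in $c$. Their eigenvalues are at least the probability that a step redraws $c$ and stays in $S$. This probability is $\beta$ for $j=0$, and is at least $\gamma$ for every $j$.
\item Balanced functions. Their eigenvalues are at least $1-jp-\eta$. This is at least $\beta$ for $j=0$, and at least $1/2$ for every $j$.
\end{itemize}

Suppose that $j<t$. Then either $j=0$, or $t\ge2$ and $\gamma=\beta<1/2$. In both cases the eigenvalues on the last two subspaces are at least $\beta>2p$. So the smallest eigenvalue on mean-zero functions is $2p$, and its eigenspace is spanned by the free bits. As $s\ge2^{1-t}>2p$, the gain~\eqref{eq:gain} is at most the positive number $\frac s2(s-2p)$, with equality exactly when $f$ is a linear combination of the free bits. Since $f^2=1$, such an $f$ is a single bit up to sign. Thus the algorithm splits $S$ along a free bit.

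If $j=t$, all eigenvalues on mean-zero functions are at least $2^{-t}=s$, so no split has positive gain. The output is therefore the partition by $y$, which has modularity $1-tp-2^{-t}$.

Finally, the case $j=0$ shows that the walk matrix has largest eigenvalue $1-2p$ on mean-zero functions. Every set $C$ then satisfies $\sum_{i,l\in C}q_{il}\le(1-2p)\mu(C)$, and so $\OPT\le1-2p$.
\end{proof}

\begin{theorem}\label{thm:div}
\textsf{Divisive} always returns modularity at least $\Phi(\OPT)$. For every $x\in(0,1)$ and $\epsilon>0$, there is a simple regular graph with $|\OPT-x|\le\epsilon$ on which every execution returns modularity at most $\Phi(x)+\epsilon$. In particular, the additive error of \textsf{Divisive} is exactly $1/4$.
\end{theorem}
\begin{proof}
The first statement is Lemma~\ref{lem:divlb}. In Lemma~\ref{lem:divex}, let $p\to\beta/2$ and $b\to\infty$. Then $\OPT\to1-\beta$, and the output tends to $1-2^{-t}-t\beta/2\le\Phi(1-\beta)$. The function $\Phi$ is convex and hence continuous on $(0,1)$, so choosing $\beta$ close to $1-x$ proves the second statement.

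The term $t=2$ gives $\Phi(x)\ge x-1/4$. Passing from $t$ to $t+1$ changes the term by $\frac12(2^{-t}-(1-x))$, so $t=2$ is optimal for $x\in[1/2,3/4]$. There $\Phi(x)=x-1/4$.
\end{proof}

\begin{remark}
Greedy moves and merges do not repair these examples. Moving a nonempty set $B$ from an output part $S$ to another part $S'$ amounts to splitting it off and then merging it with $S'$. The split gains at most zero, and the merge gains at most $2\mu(B)(p-2^{-t})<0$.
\end{remark}

\section{Related Problems}\label{sec:related}
Section~5 of~\cite{KMM} extends \textsf{Hyperplane}($k^*$), with the same upper bound $\delta_0$, to three variants by changing the coefficients $q_{ij}$. In each variant the coefficients are the difference of two probability distributions on pairs, so the upper bound in Theorem~\ref{thm:exact} holds with the same proof. We check that the lower bound carries over.

\paragraph{Weighted and directed graphs.}
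Our graphs are weighted graphs with equal weights. Directed modularity has coefficients $A_{ij}/m-d^{\mathrm{out}}_id^{\mathrm{in}}_j/m^2$, where $m$ counts arcs. Replacing each edge of $G_N$ by two opposite arcs gives exactly the coefficients of $G_N$.

\paragraph{Bipartite graphs.}
Barber's bipartite modularity has coefficients $A_{ij}/m-d_id_j/m^2$ for $i$ on the left and $j$ on the right. On the bipartite double cover of $G_N$, these are again the numbers $q_{ij}$ of $G_N$. Take a feasible solution, and let the rows of $F_1$ and $F_2$ be its left and right vectors. Put $F_\pm=F_1\pm F_2$. All inner products are nonnegative, so the objective value is at most
\[
\frac1n\langle F_1,TF_2\rangle=z-\frac1{4n}\langle F_+,(zI-T)F_+\rangle-\frac1{4n}\langle F_-,(zI+T)F_-\rangle.
\]
Using the vectors of $X^*$ on both sides attains $z$. By Lemma~\ref{lem:dual}, $zI-T$ is positive semidefinite and $zI+T$ is positive definite. So every optimal solution has $F_1=F_2$, and Lemma~\ref{lem:unique} shows that its Gram matrix on each side is $X^*$.

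A Gaussian scheme thus gives the two copies of a vertex the same label. Doubling a partition of $G_N$ preserves its value, and this applies both to the rounded partition and to the planted one.

\begin{corollary}
Theorem~\ref{thm:exact} holds for weighted, directed, and bipartite modularity maximization, with the instances just described. For each of these problems, the additive error of \textsf{Hyperplane}($k^*$) is exactly $\delta_0$.
\end{corollary}

\section{Conclusions}\label{sec:conclusions}
We have shown that the constant $\delta_0$ of Kawase, Matsui, and Miyauchi is the true error of their algorithm, and that their convexity argument is exact for every Gaussian scheme. Their constant for the cut algorithm can be lowered to $0.1417$ but not below $0.1137$. Even a perfect cut algorithm, used recursively, loses $1/4$ in the worst case. These results concern specific classes of algorithms; they are not computational hardness results.

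Several questions remain. We have not determined the exact error of \textsf{Modularity Cut}; a bound below $0.138$ on its loss against the relaxation would have to use the optimality of the SDP solution. We also do not know whether the $9$-cycle has the largest additive integrality gap for $\SDPc$. Finally, it would be interesting to find the error of the full heuristic of Agarwal and Kempe, which combines recursion with SDP rounding and local search.

\appendix
\section{Proof of Lemma~\ref{lem:blowup}}\label{apx}
We connect the fibers by the classical Latin square graphs. Put $\ell=\lceil2|U|/\eta\rceil$, choose a prime $p$ with $\ell D\le p\le2\ell D$, and let $Z=\mathbb{F}_p^2$. For $u,u'\in U$, the number $k_{uu'}=\ell DW_{uu'}$ is an integer between $0$ and $p$. Let $B_{uu'}=B_{u'u}$ be a union of $k_{uu'}$ distinct lines through the origin of $Z$, with the origin removed. Join $(u,a)$ and $(u',a')$ when $a-a'\in B_{uu'}$.

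Since $B_{uu'}=-B_{uu'}$ and $0\notin B_{uu'}$, this is a simple undirected graph. Property (i) holds with $d=(p-1)\ell D$. Every degree is at least $(p-1)\ell$, because $D\mu_u\ge1$.

A nontrivial character $\chi$ of $Z$ is trivial on exactly one line through the origin. Its sum over the nonzero points is $p-1$ on that line and $-1$ on each other line. So its sum over $B_{uu'}$ is $p-k_{uu'}$ or $-k_{uu'}$, and has absolute value at most $p$.

Over $\mathbb{C}$, the balanced functions are the orthogonal sum, over nontrivial $\chi$, of the spaces of functions $(u,a)\mapsto f(u)\chi(a)$. The walk matrix preserves each such space. It acts on $f$ by a matrix whose absolute row sums are at most
\[
\frac{|U|\,p}{(p-1)\ell}\le\frac{2|U|}{\ell}\le\eta.
\]
All its eigenvalues on the balanced functions therefore lie in $[-\eta,\eta]$. As the walk matrix is self-adjoint, this proves (ii).
\qed

\end{document}
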